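# How Long Does Sorting Take in the El Farol Bar Problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

Erev–Roth reinforcement learning is known to sort the players of the El Farol game into regulars and absentees. We determine when this happens in a large population. There are $N$ players, capacity is proportional to $N$, payoffs are common, fixed and positive, and initial propensities are i.i.d. and bounded away from zero and infinity. We prove that the logarithm of the sorting time is of order $\sqrt N$. Outside a countable set of capacity ratios, the sorting time is $\exp((u^*+o(1))\sqrt N)$ in probability, where $u^*$ is the finite lifetime of an explicit nonlinear equation. From week $N^{3/4}$ until just before sorting, on the logarithmic scale, the bar is crowded with an asymptotically fixed probability and the gain from attending vanishes. Yet the set of keenest players, who become the regulars, changes for the last time in week $N^{2+o(1)}$.

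## 1 Introduction

Arthur (1994) imagined $N$ people who decide every week, without communicating, whether to visit a bar that is enjoyable only when it is not too full. In his simulations attendance keeps fluctuating around the capacity $C$. Whitehead (2008), building on Duffy and Hopkins (2005), replaced Arthur's forecasters by the reinforcement learners of Erev and Roth (1998) and reached a different conclusion. Play converges to a pure Nash equilibrium, in which $C$ regulars attend and everyone else stays at home. This outcome is called sorting.

Whether learning really predicts sorting depends on how long sorting takes, and a convergence theorem does not say. We answer this question for the same stochastic process as $N\to\infty$. We assume fixed positive payoffs, a capacity proportional to $N$, and i.i.d. initial propensities from a compact subset of $(0,\infty)^2$. The contribution has four parts.

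First, sorting takes $\exp(\Theta(\sqrt N))$ weeks. For all but countably many capacity ratios we identify the constant in the exponent.

Second, the regulars are chosen far earlier. The set of the $C$ players most likely to attend changes for the last time in week $N^{2+o(1)}$. It is already correct up to $o(N)$ names after any number of weeks that tends to infinity.

Third, the benefit of sorting arrives abruptly. From week $N^{3/4}$ until a window that is negligible on the logarithmic scale, every player earns asymptotically what she would earn at home.

Finally, outside the same countable set, we describe the whole transition. Attendance probabilities first settle on a distribution with a positive share of undecided players. They then separate according to a deterministic equation in the time variable $(\log t)/\sqrt N$. Persistent fluctuation and sorting are thus two epochs of one process.

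The intuition is as follows. Congestion quickly equalises the average rewards from going and from staying. Each player then behaves like a fair Pólya urn, and her attendance probability freezes at a random value. The noise remaining after week $t$ is of order $t^{-1/2}$, while neighbouring players are about $1/N$ apart. This gives the scale $N^2$. The only systematic force left is that a keen player faces slightly less competition than a reluctant one, because she does not compete with herself. That advantage is proportional to the chance of being pivotal, which is of order $N^{-1/2}$. The power law of practice makes it accumulate in $\log t$. This gives the scale $\log t\asymp\sqrt N$.

Section 2 reviews earlier work. Section 3 sets out the model. Section 4 states and proves the main result, and Section 5 concludes. The probabilistic estimates are proved in two appendices.

## 2 Learning and Sorting in the El Farol Bar Problem

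### 2.1 Convergence results

Franke (2003) simulated reinforcement learners in the El Farol model. Duffy and Hopkins (2005) established sorting in market entry games, and observed that it is slow in experiments with minimal information. Whitehead (2008) treated the discontinuous El Farol payoff, using the potential of Rosenthal (1973) and the stochastic approximation results of Benaïm (1999) and Hopkins and Posch (2005). These arguments keep $N$ fixed and give no bound on the time needed. We use the same potential and mean dynamics, but not the convergence theorems.

### 2.2 Time scales

The closest work on speed is that of Perepelitsa (2015) and Bou Dagher, Perepelitsa and Zatorska (2026). They study a partial differential equation that approximates a related reinforcement rule in large market entry games, and find that aggregate learning precedes sorting. Our theorem concerns the finite stochastic game, on horizons longer than every power of $N$, and follows it down to the last undecided player.

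Several ideas below have earlier sources. Marsili, Challet and Zecchina (2000) stressed, in the Minority Game, that a player's own effect on attendance drives play to pure equilibria. Urns with equal mean reinforcements and random limits are studied by Aletti, May and Secchi (2009). Our limit equation resembles the mass-conserving bistable equation of Rubinstein and Sternberg (1992). Lemma 3 is a distortion estimate of the kind used in one-dimensional dynamics, and Lemma 5 uses Lindeberg's method.

## 3 A Model of the El Farol Bar Problem

We write $A\lesssim B$ if $A\le KB$ for a constant $K$ independent of $N$, time and the players. We write $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. The value of $K$ may change from line to line, and $N$ is always large.

### 3.1 The Stage Game

There are $N$ players and the capacity $C$ satisfies $C/N\to c\in(0,1)$. Player $i$ goes ($\delta_i=1$) or stays at home ($\delta_i=0$). Attendance is $X=\sum_i\delta_i$. Staying at home pays $S$. Going pays $R$, where $R=G$ if $X\le C$ and $R=B$ otherwise. The numbers $G>S>B>0$ are fixed. With $\Phi$ and $\varphi$ the standard normal distribution function and density, put
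$$\theta=\frac{S-B}{G-B},\qquad \beta=\Phi^{-1}(\theta),\qquad \kappa=\frac{(G-B)\varphi(\beta)}{S}.$$

Suppose the players go independently with probabilities $y_i$. Write
$$w_i=y_i(1-y_i),\qquad m=\sum_i y_i,\qquad V=\sum_i w_i,\qquad \zeta=C-m-\beta\sqrt V .$$
Let $X_{-i}$ and $X_{-ij}$ be attendance without the indicated players, and let $\Pi_{ij}=P(X_{-ij}=C-1)$. Player $i$'s expected gain from going, and the potential (signed so that it decreases), are
$$f_i=(G-B)\big[P(X_{-i}\le C-1)-\theta\big],\qquad \Psi=E\big[(G-S)(C-X)_++(S-B)(X-C)_+\big].\tag{1}$$

**Proposition 1.**

*(a) We have $\partial\Psi/\partial y_i=-f_i$ and*
$$f_i-f_j=(G-B)(y_i-y_j)\Pi_{ij}.\tag{2}$$

*(b) If $V\ge1$, all atoms of $X$, $X_{-i}$ and $X_{-ij}$ are $O(V^{-1/2})$, and*
$$f_i=(G-B)\Big[\Phi\Big(\beta+\frac{\zeta}{\sqrt V}\Big)-\theta\Big]+O(V^{-1/2}),\qquad \Pi_{ij}=\frac{1}{\sqrt V}\varphi\Big(\beta+\frac\zeta{\sqrt V}\Big)+O(V^{-1}).\tag{3}$$

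*(c) We have $|m-C|\lesssim\Psi\lesssim|m-C|+\sqrt V$ and $\sqrt V\lesssim1+\Psi$.*

*(d) If $|f_i|\le\frac12\min(G-S,S-B)$, then $\Pi_{ij}\gtrsim(1+V)^{-1/2}$ for all $j\ne i$.*

*(e) At least $m-5V$ players have $y_i\ge4/5$, and at most $m+5V$ have $y_i>1/5$.*

**Proof** See Section A.1. ∎

### 3.2 Erev–Roth Reinforcement Learning

At the start of week $t\ge1$, player $i$ has a propensity $a_i(t)$ to go and a propensity $b_i(t)$ to stay.

- **Initial conditions.** The pairs $(a_i(1),b_i(1))$ are independent draws from a fixed law with compact support in $(0,\infty)^2$. Identical initial propensities are allowed.
- **Choice rule.** Players go independently with probabilities $y_i=a_i/Q_i$, where $Q_i=a_i+b_i$.
- **Updating rule.** Each player adds her payoff to the propensity of the action she took.

Thus $Q_i(t)\asymp t$. Let $\Delta$ denote the change over week $t$, let $E_t$ be expectation given the past, and put $\xi_i=\delta_i-y_i$. Checking the two values of $\delta_i$ gives $|\Delta y_i|\lesssim|\xi_i|/t$ and
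$$\Delta y_i=\frac{w_i(R_t-S)}{Q_i}+\xi_i\,\frac{(1-y_i)R_t+y_iS}{Q_i}+O(|\xi_i|t^{-2}),\qquad \Delta Q_i=S+(y_i+\xi_i)(R_t-S).\tag{4}$$
The expected motion is
$$E_t\Delta y_i=w_if_i/Q_i+O(t^{-2}),\qquad E_t\Delta Q_i=S+y_if_i.\tag{5}$$

### 3.3 The Large Population Limit

For $r\in\{G,B\}^{\mathbb N}$, let $y^r(t)$ be the attendance probability of a single learner who receives $r_s$ for going in week $s$ and $S$ for staying. Its law depends only on $r_1,\dots,r_{t-1}$. The numbers $Ey^r(t)$ therefore form a countable set. We call $c$ **generic** if it lies outside this set.

For generic $c$, define $r$ recursively by $r_t=G$ if $Ey^r(t)<c$ and $r_t=B$ otherwise. We show in Section 4.1 that the law of $y^r(t)$ converges to a law $\nu$ with mean $c$ and $\int y(1-y)\,d\nu>0$.

Let $Y(0)$ have law $\nu$ and solve
$$\frac{dY}{du}=\frac{\kappa}{\sqrt{v}}\,Y(1-Y)(Y-\lambda),\qquad v(u)=E[Y(1-Y)],\qquad \lambda(u)=\frac{E[Y^2(1-Y)]}{v(u)}.\tag{6}$$
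On $[0,1]$-valued variables with $v$ bounded below, the right side is Lipschitz in both $L^\infty$ and $L^1$. So there is a unique solution with $v>0$ on a maximal interval $[0,u^*)$. Differentiation gives
$$\frac{d\sqrt v}{du}=-\frac\kappa v\,E\big[Y(1-Y)(Y-\lambda)^2\big]\in[-\kappa/4,\,0].\tag{7}$$
If $u^*$ is finite, then $v(u)\to0$ as $u\uparrow u^*$. In every case $u^*\ge4\sqrt{v(0)}/\kappa$.

## 4 The Time to Sort in the El Farol Game

Let $\mathcal A=\{i:y_i(t)\to1\}$ be the set of regulars. Let $\mathcal A_t$ be the set of the $C$ players with the largest $y_i(t)$, with ties broken by label. Define
$$T_{\rm rank}=\sup\{t:\mathcal A_t\ne\mathcal A\},\qquad T_{\rm sort}=\sup\Big\{t:\sum_i|y_i(t)-\mathbf 1_{\mathcal A}(i)|>1/N\Big\}.$$

**Theorem 1 (Main Result).** *In the model of Section 3, the following hold as $N\to\infty$.*

*(a) The ratio $(\log T_{\rm sort})/\sqrt N$ is bounded away from $0$ and $\infty$ in probability. If $c$ is generic, then $0<u^*<\infty$ and*
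$$\frac{\log T_{\rm sort}}{\sqrt N}\longrightarrow u^*\quad\text{in probability.}$$

*(b) We have $(\log T_{\rm rank})/\log N\to2$ in probability. For every sequence $t_N\to\infty$, we have $|\mathcal A_{t_N}\setminus\mathcal A|/N\to0$ in probability.*

*(c) Fix $\varepsilon>0$. Uniformly over $N^{3/4}\le t\le T_{\rm sort}\exp(-N^\varepsilon)$, and in probability, the conditional probability that the bar is crowded tends to $(G-S)/(G-B)$ and each player's conditional expected payoff tends to $S$.*

*(d) Let $c$ be generic, $t_N\to\infty$ and $(\log t_N)/\sqrt N\to u\in[0,u^*)$. Then the empirical law of the $y_i(t_N)$ converges in probability to the law of $Y(u)$. If also $t_N\ge N^{3/4}$, then $(X_{t_N}-C)/\sqrt{Nv(u)}$ is asymptotically normal with mean $-\beta$ and variance one.*

The proof has three stages. The first covers the period in which noise matters, and shows that it leaves the players well spread around rank $C$. The second follows the slow separation until $V$ is a small power of $N$. The third shows that the remaining players are sorted in negligible logarithmic time.

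Throughout, $\ell=(\log N)^2$ and $\bar t=\lceil e^{2\ell}\rceil$. An event is *overwhelming* if it fails with probability $O(N^{-D})$ for every $D$.

### 4.1 Proof of Main Result: First Stage

Put $\Lambda_t=\sum_{s<t}(R_s-S)$. Let $M_i(t,t')$ be the sum, over weeks $t\le s<t'$, of the middle term of $\Delta y_i$ in (4) minus its conditional mean. This martingale has increments $O(1/s)$, so Azuma's inequality gives
$$P\Big(\sup_{t'}|M_i(t,t')|>xt^{-1/2}\Big)\le2e^{-x^2/K}.\tag{8}$$
Write $e_i(t,t')=y_i(t')-y_i(t)-M_i(t,t')$.

**Proposition 2.** *There is $v_0>0$ such that the following event is overwhelming.*

*(a) For all $t\le\bar t$,*
$$V\ge v_0N,\qquad |m-C|\lesssim N/t+\ell\sqrt N,\qquad |\Lambda_t|\lesssim\log2t+t\ell/\sqrt N.$$

*(b) For $N^{3/4}\le t\le\bar t$, we have $|\zeta|\le2N^{2/5}$, and hence $\max_i|f_i|\lesssim N^{-1/10}$.*

*(c) For all players $i,j$ and all $t\le t'\le\bar t$,*
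$$|e_i(t,t')|\lesssim(\log2t)/t+\ell^2/\sqrt N,\tag{9}$$
$$|e_i(t,t')-e_j(t,t')|\lesssim t^{-1/33}\big(|y_i(t)-y_j(t)|+t^{-1/2}\big)\quad\text{if }t\le N^3.\tag{10}$$

**Proof** See Section A.2. ∎

By (8) and (9),
$$E\Big[\frac1N\sum_i\max_{t\le t'\le\bar t}|y_i(t')-y_i(t)|\Big]\lesssim t^{-1/2}+o(1).\tag{11}$$
Suppose $c$ is generic. By induction on $t$ and the law of large numbers, for each fixed $t$ we have $P(R_t=r_t)\to1$, and the empirical law of the $y_i(t)$ tends to the law of $y^r(t)$. By (11) these laws are Cauchy in the Wasserstein distance. Their limit $\nu$ is also the limit in probability of the empirical law in week $\bar t$. Proposition 2(a) gives the properties of $\nu$ claimed in Section 3.3.

Weak convergence does not control the last few players. For them we need information at almost the scale of individuals. Let $y_{(1)}\ge\dots\ge y_{(N)}$ be the ordered probabilities.

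**Proposition 3.** *Fix $\varepsilon\in(0,1/100)$ and $\pi>0$. For some $K$ and all large $N$, the following hold with probability at least $1-\pi$.*

*(a) In week $\bar t$, for all $k\ge N^\varepsilon$ for which the rank $C\pm k$ exists,*
$$K^{-1}(k/N)^{1+\varepsilon}\le|y_{(C\pm k)}-y_{(C)}|\le K(k/N)^{1-\varepsilon}.\tag{12}$$

*(b) The set $\mathcal A_t$ is constant for $N^{2+\varepsilon}\le t\le\bar t$. In week $\bar t$, the numbers $y_{(C)}$ and $y_{(C+1)}$ lie in $[v_0/3,1-v_0/3]$ and differ by at least $2N^{-2}$.*

*(c) The set $\mathcal A_t$ is not constant for $N^{2-\varepsilon}\le t\le N^2$.*

**Proof** See Appendix B. ∎

### 4.2 Proof of Main Result: Second Stage

We now use the time $\tau=\log t\ge\ell$, and a dot denotes $d/d\tau$. The symbol $\mathcal E$ stands for any quantity that is $O(e^{-\gamma\tau})$ for some fixed $\gamma>0$. Since $\tau\ge\ell$, it absorbs powers of $N$.

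#### 4.2.1 The Mean Dynamics

**Lemma 1.** *With probability tending to one, there are Lipschitz functions $z_i,q_i$ on $[\ell,\infty)$ that differ by $\mathcal E$ from $\log(a_i/b_i)$ and $Q_i/t$ at $\tau=\log t$, and that satisfy, almost everywhere,*
$$\dot z_i=f_i/q_i+\mathcal E,\qquad \dot q_i=S+y_if_i-q_i+\mathcal E.\tag{13}$$
*Here $y_i=1/(1+e^{-z_i})$, and $f_i$ is evaluated at this profile.*

**Proof** For some $\gamma\in(0,1)$,
$$E_t\frac1{a_i(t+1)}\le\frac1{a_i}\Big(1-\frac{Ba_i}{Q_i(a_i+B)}\Big)\le\frac1{a_i}\Big(1-\frac\gamma t\Big),$$
and similarly for $b_i$. Hence $H_i=1/a_i+1/b_i$ has mean $O(t^{-\gamma})$.

The increment of $\log(a_i/b_i)$ has conditional mean $f_i/Q_i+O(H_i/t)$ and conditional variance $O(H_i/t)$. The increment of $Q_i/t$ has conditional mean $(S+y_if_i-Q_i/t)/t+O(t^{-2})$ and conditional variance $O(t^{-2})$. Subtract the leading terms from the increments. The series of remainders converge almost surely. By the inequalities of Doob and Markov, their partial sums from week $2^k$ onwards are at most $2^{-k\gamma/4}$, except with probability $O(2^{-k\gamma/2})$. Take a union bound over players and over $2^k\ge e^\ell/4$.

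Now add to each process the tail of its remainder series, and interpolate linearly in $\tau$. The right sides of (13) are $O(N)$-Lipschitz, so (13) follows. ∎

Fix $\eta\in(0,1/200]$ and $\pi>0$, and put $\varepsilon=\eta/200$. We work on the intersection of the events in Propositions 2 and 3 and Lemma 1. From here on $y_i,m,V$ and the other quantities refer to the functions of Lemma 1, and the estimates are deterministic. We have $q_i\asymp1$ and
$$\dot\Psi=-\sum_iw_if_i^2/q_i+\mathcal E.\tag{14}$$

Let $\Theta(\tau)=\int_\ell^\tau V^{-1/2}$. Let $\tau_2$ be the first time at which $V=N^\eta$ or $\Theta=N^{\eta/8}$. It is finite because $V\le N$.

**Lemma 2.** *We have $\tau_2\gtrsim\sqrt N$. On $[2\ell,\tau_2]$, for all $i,j$,*
$$|\zeta|\lesssim1,\qquad |m-C|\lesssim\sqrt V,\qquad |f_i|\lesssim V^{-1/2},\qquad\Psi\asymp\sqrt V,\tag{15}$$
$$|q_i-q_j|\le N^{-\eta/4}|y_i-y_j|+\mathcal E,\qquad |\dot y_i-\dot y_j|\lesssim V^{-1/2}|y_i-y_j|+\mathcal E,\tag{16}$$
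$$\dot z_i-\dot z_j=\kappa V^{-1/2}(y_i-y_j)\big(1+O(N^{-\eta/4})\big)+\mathcal E.\tag{17}$$

**Proof** If $|\zeta|$ exceeds a large constant, then by (3) every $f_i$ has the sign of $\zeta$ and $|f_i|\gtrsim V^{-1/2}$. Since $\partial\zeta/\partial y_i=-1+o(1)$, the quantity $|\zeta|$ then falls at a rate $\gtrsim\sqrt V$. By Proposition 2(b), it follows that $|\zeta|\lesssim1$ on $[\ell+1,\tau_2]$. Proposition 1 gives the rest of (15) on that interval. Hence $|d\sqrt V/d\tau|\lesssim1$, and so $\tau_2\gtrsim\sqrt N$.

Put $d=y_i-y_j$ and $D=q_i-q_j$. By (2), (3) and (13),
$$|\dot d|\lesssim V^{-1/2}(|d|+|D|)+\mathcal E,\qquad|\dot D+D|\lesssim V^{-1/2}|d|+\mathcal E.$$
So $F=|D|-N^{-\eta/4}|d|$ satisfies $\dot F\le-F/2+\mathcal E$ from time $\ell+1$. This gives (16) for $\tau\ge2\ell$. Equation (13) also gives $|q_i-S|\lesssim N^{-\eta/2}$ there. Finally,
$$\dot z_i-\dot z_j=\frac{f_i-f_j}{q_i}-\frac{f_j(q_i-q_j)}{q_iq_j}+\mathcal E,\tag{18}$$
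and (17) follows from (2), (3), (15) and (16). ∎

Put $\tau_1=N^{1/4}$. By (16), between $\log\bar t$ and $\tau_1$ each difference $y_i-y_j$ changes by a factor $1+o(1)$ and an additive $O(N^{-10})$. Relabel the players so that $p_i:=y_i(\tau_1)$ is non-increasing in $i$. Then (12) holds for the $p_i$ with a larger $K$. Also $p_C-p_{C+1}\ge N^{-2}$ and $\mathcal A_{\bar t}=\{1,\dots,C\}$.

Call a pair $i<j$ *separated* if $p_i-p_j\ge N^{-2}$. By (17), on $[\tau_1,\tau_2]$ a separated pair keeps at least half of its initial gap $z_i-z_j$. For every pair $i<j$ we have $z_i\ge z_j-N^{-10}$, because errors of total size $O(e^{-\gamma N^{1/4}})$ are amplified by at most $e^{K\Theta}$. The labels therefore record the order, up to a negligible error.

#### 4.2.2 Undecided Players Do Not Cluster

The potential would fall slowly if all undecided players had nearly the same $y_i$. The next two lemmas exclude this.

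**Lemma 3.** *Let the pairs $h<i$ and $i<j$ be separated. At any time in $[\tau_1,\tau_2]$ with $y_h\ge3/4$ and $y_i\le3/5$,*
$$\frac{y_i-y_j}{y_j}\ge\frac1{10}\,\frac{p_i-p_j}{p_h-p_i}.\tag{19}$$
*The same holds with the order reversed and $y,p$ replaced by $1-y,1-p$.*

**Proof** Consider
$$\Gamma=\frac{e^{z_i-z_j}-1}{1-e^{z_i-z_h}}=\frac{y_h}{y_j}\cdot\frac{y_i-y_j}{y_h-y_i}.$$
We have $y_i-y_j=y_i(1-y_j)(1-e^{z_j-z_i})$ and $y_h-y_i=y_i(1-y_h)(e^{z_h-z_i}-1)$. So (17) gives
$$\frac d{d\tau}\log\Gamma=\kappa V^{-1/2}\big[y_i(y_h-y_j)+O(N^{-\eta/4})\big]+\mathcal E.$$
As $\Theta\le N^{\eta/8}$, the ratio $\Gamma$ keeps at least half of its value at $\tau_1$. That value is at least $(p_i-p_j)/(p_h-p_i)$. Since $y_h/(y_h-y_i)\le5$, we obtain (19). Equation (17) is invariant under $z\mapsto-z$, which gives the mirror statement. ∎

Put $L_+=\sum_{j>C}y_j$ and $L_-=\sum_{i\le C}(1-y_i)$. Then $L_+-L_-=m-C$ and $L_++L_-\ge V$. So $L_\pm\ge V/3$ on $[\tau_1,\tau_2]$. By Proposition 1(e), on that interval players $i\le C-7V$ have $y_i\ge3/4$, and players $j\ge C+7V$ have $y_j\le1/4$.

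**Lemma 4.** *On $[\tau_1,\tau_2]$ we have $\sum_iw_if_i^2\gtrsim(V/N)^{15\varepsilon}$.*

**Proof** Write $x=V/N$. We treat the case $y_C\le1/2$; the other is its mirror image. Let
$$k_0=\lceil V/10\rceil,\qquad k_1=\lceil k_0/2\rceil,\qquad k_2=\lfloor Nx^{1+3\varepsilon}/K_1\rfloor,$$
with $K_1$ a large constant. All three exceed $N^\varepsilon$. By (12), $p_{C+k_2}-p_{C+k_1}\gtrsim x^{1+\varepsilon}$. Also $\sum_{k>k_0}y_{C+k}\ge V/5$. We claim that
$$y_{C+k_0}\gtrsim x^{2\varepsilon},\qquad y_{C+k_2}-y_{C+k_1}\gtrsim x^{4\varepsilon}.\tag{20}$$

If $\lceil7V\rceil\ge C$, then $x\gtrsim1$. The first bound follows from the lower bound on the sum. The second follows because separated pairs keep half of their gap in $z$.

Otherwise take $h=C-\lceil7V\rceil$, so that $y_h\ge3/4$ and $p_h-p_{C+k_0}\lesssim x^{1-\varepsilon}$. For $k\ge K_1Nx^{1-2\varepsilon}$, (12) gives $p_{C+k_0}-p_{C+k}\gtrsim(k/N)^{1+\varepsilon}$. Then (19) gives
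$$y_{C+k}\lesssim y_{C+k_0}\,x^{1-\varepsilon}(k/N)^{-1-\varepsilon}.$$
For the remaining $k>k_0$ use $y_{C+k}\le2y_{C+k_0}$. Summing over $k$ yields $V\lesssim y_{C+k_0}Nx^{1-2\varepsilon}$, which is the first bound in (20). The second is (19) for the players $h$, $C+k_2$ and $C+k_1$.

Now pair the players in $(C,C+k_2]$ with those in $[C+k_1,C+k_0]$. All of them have $w\gtrsim x^{2\varepsilon}$. Since $\Pi_{ij}\asymp V^{-1/2}$, (2) gives
$$\sum_iw_if_i^2\ge\frac1{2V}\sum_{i,j}w_iw_j(f_i-f_j)^2\gtrsim\frac{k_2k_0}{V^2}\,x^{4\varepsilon}x^{8\varepsilon}\gtrsim x^{15\varepsilon}.\qquad∎$$

**Proposition 4.** *We have $V(\tau_2)=N^\eta$. For $\tau\in[\tau_1,\tau_2]$,*
$$\tau_2-\tau\lesssim\sqrt N\,(V(\tau)/N)^{1/4}.\tag{21}$$

**Proof** By (14), (15) and Lemma 4, $-\dot\Psi\gtrsim(\Psi^2/N)^{15\varepsilon}$. Integration gives (21), in fact with exponent $1/2-15\varepsilon$. We also get $\dot\Theta\lesssim N^{15\varepsilon}(-\dot\Psi)/\Psi$. Hence $\Theta(\tau_2)\lesssim N^{15\varepsilon}\log N=o(N^{\eta/8})$, so it is $V$ that triggers $\tau_2$. ∎

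#### 4.2.3 The Limit Equation

**Proposition 5.** *Let $c$ be generic and $u_1<u^*$. With probability tending to one, $\tau_2>u_1\sqrt N$. The Wasserstein distance between the empirical law of the $y_i(\tau)$ and the law of $Y(\tau/\sqrt N)$ tends to zero in probability, uniformly for $\log\bar t\le\tau\le u_1\sqrt N$.*

**Proof** This argument uses Lemma 2 but not Proposition 3. Work until time $u_1\sqrt N$, or until $V/N$ falls to $v(u_1)/2$ if that is earlier. Here $\Theta=O(1)$, so Lemma 2 applies. Average (17) over $j$ with weights $w_j/V$. With $\lambda_N=\sum_jw_jy_j/V$, this gives
$$\dot y_i=\kappa V^{-1/2}w_i\big(y_i-\lambda_N+o(1)\big)+\dot m\,w_i/V.$$
Integrate the last term by parts. We have $|m-C|\lesssim\sqrt N$ and $|\frac d{d\tau}(w_i/V)|\lesssim N^{-3/2}$, so its integral is $O(N^{-1/2})$.

For a uniformly chosen player $I$, the function $u\mapsto y_I(u\sqrt N)$ therefore solves the integrated form of (6) up to a uniform $o(1)$. Its initial law tends to $\nu$. Couple it optimally with $Y(0)$ and apply Gronwall's inequality in $L^1$. The two solutions stay within $o(1)$ of each other. In particular $V/N$ does not reach $v(u_1)/2$. ∎

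### 4.3 Proof of Main Result: Third Stage

When $V$ is small the normal approximation fails, and play may pass near mixed equilibria or non-equilibrium pure profiles. We now show that these cause no significant delay. Put $U=L_++L_-$.

**Proposition 6.** *At all times $\tau\ge\tau_2$, players $1,\dots,C$ have the largest $z_i$, by a margin that exceeds the errors in Lemma 1. Moreover $U\le1/(2N)$ for $\tau\ge\tau_2+N^{50\eta}$, and $U\to0$.*

**Proof** Steps 1 to 3 concern the interval $[\tau_2,\tau_2+N^{50\eta}]$, whose length is at most $N^{1/4}$. On it the errors $\mathcal E$ are at most $e^{-\sqrt N/K}$. By (14) and Proposition 1(c),
$$\Psi\lesssim N^{\eta/2},\qquad V+|m-C|\lesssim N^\eta,\qquad\sum_i\int w_if_i^2\,d\tau\lesssim N^{\eta/2}.\tag{22}$$

*Step 1: separated pairs stay in order.* For a separated pair $i<j$, write $z_i-z_j=\alpha+\alpha'$, where
$$\alpha=\log\frac{y_iq_i}{y_jq_j},\qquad\alpha'=\log\frac{(1-y_j)q_j}{(1-y_i)q_i}.$$
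By (16) and the bound on $\Theta$, at time $\tau_2$ we have $y_i-y_j\ge e^{-N^\eta}$ and $\alpha,\alpha'\ge(y_i-y_j)/2$. From (13),
$$\frac d{d\tau}\log(y_iq_i)=\frac{S+f_i}{q_i}-1+\mathcal E,\qquad\frac d{d\tau}\log((1-y_i)q_i)=\frac S{q_i}-1+\mathcal E.\tag{23}$$
While $\alpha,\alpha'\ge0$, we have $f_i\ge f_j$ and $e^{-\alpha'}\le q_i/q_j\le e^\alpha$. Hence $\dot\alpha\ge-K\alpha-\mathcal E$ and $\dot\alpha'\ge-K\alpha'-\mathcal E$. Both quantities thus stay above $e^{-KN^{1/4}}$, which dominates $\mathcal E$. In particular,
$$|q_i-q_j|\lesssim z_i-z_j,\qquad\frac d{d\tau}\log(z_i-z_j)\ge-K.\tag{24}$$

*Step 2: distant players stay negligible.* We show that
$$L_+\lesssim N^{4\eta}\max_{j>C}y_j,\qquad L_-\lesssim N^{4\eta}\max_{i\le C}(1-y_i).\tag{25}$$
Call $j$ *calm* if $\int w_jf_j^2\,d\tau\le1$. By (22), all but $O(N^{\eta/2})$ players are calm.

By (12), a player $j\ge C+N^{3\eta}$ is separated from each of the first $C+N^{2\eta}$ players. Step 1, (22) and Proposition 1(e) then give $y_j\le1/5$ throughout. By (13),
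$$|q_j(\tau)-S|\lesssim e^{-(\tau-\tau_2)}+\int_{\tau_2}^\tau e^{-(\tau-\tau')}y_j(\tau')|f_j(\tau')|\,d\tau'.$$
By (23), $y_j(\tau')\lesssim e^{\tau-\tau'}y_j(\tau)$ for $\tau'\le\tau$. With $\psi=\sqrt{y_j}\,|f_j|$, we obtain
$$\int|f_j||q_j-S|\,d\tau\lesssim1+\iint_{\tau'<\tau}e^{-(\tau-\tau')/2}\psi(\tau)\psi(\tau')\lesssim1+\int\psi^2.$$
If $j$ is calm, it follows that
$$z_j(\tau)=z_j(\tau_2)+\int_{\tau_2}^\tau f_j/S+O(1).\tag{26}$$

Choose a calm player $i$ between $C+N^{3\eta}$ and $C+2N^{3\eta}$. For $k\ge N^{4\eta}$, apply (12) and (19) at time $\tau_2$, with $h=C-\lceil7V\rceil$. This gives
$$y_{C+k}\lesssim y_iN^{3\eta+2\varepsilon}/k.$$
Step 1 gives $f_i\ge f_{C+k}$ throughout. So by (26) this bound persists whenever $C+k$ is calm. Sum over these players, and bound each of the other $O(N^{4\eta})$ terms of $L_+$ by the maximum. This proves the first half of (25).

For a player $j\le C-N^{3\eta}$ we have $y_j\ge4/5$ throughout. Compare $q_j$ with the solution of $d\hat q_j/d\tau=S+f_j-\hat q_j$, $\hat q_j(\tau_2)=S$, which stays in $[B,G]$. The same calculation, with $1-y_j$ in place of $y_j$, gives for calm $j$
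$$z_j(\tau)-z_j(\tau_2)=\int_{\tau_2}^\tau f_j/\hat q_j+O(1)=\int_{\tau_2}^\tau(1-S/\hat q_j)+O(1).$$
The last integral is increasing in the function $f_j$. That was the only property of the integral in (26) that we used, so the second half of (25) follows in the same way.

*Step 3: $U$ falls to $U_0=\frac14\min(\theta,1-\theta)$.* At each time let $i$ minimise $z$ over $\{1,\dots,C\}$, and let $j$ maximise $z$ over the other players. Put
$$g=z_i-z_j>0,\qquad\Xi=(z_j)_++(-z_i)_+.$$
These functions are Lipschitz, with $|\dot\Xi|\lesssim1$ and, by (24), $\dot g\ge-Kg$. At time $\tau_2$ we have $g\ge N^{-2}$ and $|z_i|+|z_j|\lesssim1+\Theta\le N^\eta$. Hence $g\le N$ throughout. Divide the times before $U$ reaches $U_0$ into three types, with total lengths $T_1,T_2,T_3$.

*Type 1: $V\le U_0/2$.* With probability at least $1-U_0$, exactly the players with $y>1/2$ attend. Since $U>U_0$, they are not precisely $1,\dots,C$. By Step 1 they form a strict superset or a strict subset. In the first case $z_j>0$ and $-f_j\gtrsim1$. In the second $z_i<0$ and $f_i\gtrsim1$. Either way $-\dot\Xi\gtrsim1$.

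*Type 2: $V>U_0/2$ and $\sum_lw_lf_l^2>N^{-40\eta}$.* By (22), $T_2\lesssim N^{41\eta}$.

*Type 3: all other times.* Let $k$ minimise $|f_k|$, so that $|f_k|\lesssim N^{-20\eta}$. By (2) and Proposition 1(d), $|y_l-y_k|\lesssim N^{\eta/2}|f_l|$ for all $l$. Put $\omega=N^{-10\eta}$. The players with $|y_l-y_k|>\omega$ then have total weight $\sum w_l\lesssim N^{-19\eta}=o(\omega)$. So with probability $1-o(1)$, all players above $y_k+\omega$ attend and all players below $y_k-\omega$ stay at home.

But $P(X_{-k}\le C-1)=\theta+o(1)$. Hence at most $C-1$ players lie above $y_k+\omega$, and at least $C+1$ lie at or above $y_k-\omega$. Thus $y_i$ and $y_j$ are within $\omega$ of $y_k$, and (2) gives $|f_i|+|f_j|\lesssim\omega$. In particular $|\dot\Xi|\lesssim\omega$.

Next, $L_+\ge P(X_{-i}\ge C)\gtrsim1$ and $L_-\ge P(X_{-j}\le C-1)\gtrsim1$. By (25), both $y_j$ and $1-y_i$ are $\gtrsim N^{-4\eta}$. So $y_i-y_j\gtrsim N^{-4\eta}g$. Now (18), (24) and Proposition 1(d) give
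$$\dot g\ge\big(K^{-1}N^{-9\eta/2}-K\omega\big)g\ge N^{-5\eta}g.$$

Integrating the bounds on $\Xi$ and on $\log g$ over the three types gives
$$T_1\lesssim N^\eta+T_2+\omega T_3,\qquad N^{-5\eta}T_3\lesssim\log N+T_1+T_2.$$
Therefore $T_1+T_2+T_3\lesssim N^{46\eta}$.

*Step 4: convergence.* Once $U\le U_0$, we have $f_i\gtrsim1$ for $i\le C$ and $-f_j\gtrsim1$ for $j>C$. By (13), $\dot U\le-U/K$ from then on. A further time $O(\log N)$ brings $U$ below $1/(2N)$. ∎

### 4.4 Proof of Main Result: Concluding Stage

By Propositions 4 and 6, with probability at least $1-\pi-o(1)$ we have $\mathcal A_t=\mathcal A$ for all $t\ge\bar t$, and
$$\tau_2-1\le\log T_{\rm sort}\le\tau_2+N^{50\eta}.\tag{27}$$
Recall that $\pi$ and $\eta$ may be taken arbitrarily small.

*(a)* Lemma 2 and (21) give $\tau_2\asymp\sqrt N$, which proves the first claim. Let $c$ be generic. Proposition 5 gives $\tau_2>u\sqrt N$ with probability tending to one, for each $u<u^*$. Hence $u^*<\infty$, and so $v(u)\to0$ as $u\uparrow u^*$. By (21) and Proposition 5, with probability at least $1-\pi-o(1)$,
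$$u\le\tau_2/\sqrt N\le u+K(2v(u))^{1/4},$$
where $K$ does not depend on $u\in(0,u^*)$. Let $u\uparrow u^*$ and use (27).

*(b)* The first claim follows from Proposition 3(b) and (c). For the second we may assume $t_N\le\bar t$. Suppose $|\mathcal A_{t_N}\setminus\mathcal A|=k$, and match these players with those of $\mathcal A\setminus\mathcal A_{t_N}$. Each matched pair changes order between $t_N$ and $\bar t$, so
$$\sum_i|y_i(\bar t)-y_i(t_N)|\ge\sum_{l\le k}\big(y_{(C)}(\bar t)-y_{(C+l)}(\bar t)\big).$$
The left side is $o(N)$ in probability by (11). By (12), so is $k$.

*(c)* Proposition 2 and (15) show that $V\to\infty$ and $\zeta/\sqrt V\to0$ uniformly for $N^{3/4}\le t\le e^{\tau_2}$. By Proposition 1(b), $P(X>C)\to1-\theta$, and the expected payoff $S+y_if_i$ tends to $S$. Now use (27), with $50\eta$ smaller than the given exponent.

*(d)* The first claim follows from (11) and Proposition 5. The second follows from $V/N\to v(u)$, $\zeta/\sqrt V\to0$ and the Berry–Esseen theorem. ∎

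## 5 Conclusion

In a large El Farol population, reinforcement learning decides early who the regulars will be, but takes longer than any power of $N$ to seat them. Until then attendance fluctuates and congestion absorbs the gains from the bar.

For a sense of scale, take $(G,S,B)=(3,2,1)$, so that $\kappa<0.4$. If $v(0)\ge0.16$, then (7) gives $u^*>4$. At Arthur's $N=100$, the number $e^{4\sqrt N}$ exceeds $10^{17}$. This is only an illustration, since the theorem is asymptotic.

We have not treated $B=0$, heterogeneous payoffs or forgetting. For non-generic $c$, the outcome of an early week can remain random in the limit, and we have proved only the order of $\log T_{\rm sort}$.

## A First Appendix

### A.1 Proof of Proposition 1

We use three classical facts, collected in Pitman (1997). Let $W$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $\sigma^2>0$. Then $W$ is unimodal, and uniformly in integers $k$,
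$$P(W\le k)=\Phi\Big(\frac{k-\mu}\sigma\Big)+O(\sigma^{-1}),\qquad P(W=k)=\frac1\sigma\varphi\Big(\frac{k-\mu}\sigma\Big)+O(\sigma^{-2}).$$

Part (a) follows by conditioning on $X_{-i}$ and on $X_{-ij}$. Part (b) follows from the two approximations, since removing two players changes the mean and variance by $O(1)$. For (c), use $\Psi\asymp E|X-C|$ and the bound on atoms.

Under the hypothesis of (d), $P(X_{-ij}\le C-1)\ge\theta/2$ and $P(X_{-ij}\ge C-1)\ge(1-\theta)/2$. By unimodality, in one of these two tails the largest atom is at $C-1$. By Chebyshev's inequality, half of the mass of that tail lies on $O(1+\sqrt V)$ points. This proves (d).

For (e), note that $y_i\le5w_i$ if $y_i<4/5$, and $1-y_i\le5w_i$ if $y_i>1/5$. ∎

### A.2 Proof of Proposition 2

A Hoeffding or Azuma bound at $\ell$ times the natural scale fails with probability $O(e^{-\ell^2/K})$. We may therefore impose such bounds for all pairs of players and all pairs of weeks up to $\bar t$. When the increment bound holds only up to a stopping time, we apply them to the stopped martingale.

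**Part (a).** We may assume that in every week $\sum_i|\xi_i|\le2V+\ell\sqrt N$. We may also assume $|\sum_i\gamma_i\xi_i|\le\ell\sqrt N$ for the weights $\gamma_i=1$, $ty_i/Q_i$, $t(1-y_i)/Q_i$, and the last two multiplied by $1-2y_i$.

Work until $V$ first falls below $N^{3/4}$. Put
$$W=\sum_i\frac{w_i}{Q_i}\asymp\frac Vt,\qquad W'=\sum_i\frac{(1-2y_i)w_i}{Q_i},\qquad\epsilon_t=\frac1t+\frac{\ell\sqrt N}V.$$
Summing (4) over players gives
$$\Delta m=W\big(R_t-S+O(\epsilon_t)\big),\qquad\Delta V=W'(R_t-S)+O(W\epsilon_t),\qquad|\Delta W|+|\Delta W'|\lesssim W/t.\tag{28}$$

Let $x_t=(|m-C|-\ell\sqrt N)_+/W$. When $x_t>0$, the sign of $R_t-S$ is opposite to that of $m-C$. So there are constants $K_0$ and $s_0$ such that, for $t\ge s_0$,
$$x_{t+1}\le(1+K_0/t)\max(x_t-1/K_0,\;K_0).$$
If $s_0$ is large, the inequality $x_t\le2K_0$ persists once it holds. It holds in week $t+1$ whenever $R_t\ne R_{t+1}$, since then $x_t=0$, or $x_{t+1}=0$, or $m-C$ has changed sign.

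We claim that such a switch occurs between $s_0$ and some constant $s_1$. Generate the players' choices from independent uniform variables. For each fixed reward sequence $r$, the resulting paths $y_i^r$ are i.i.d., and the actual paths are those with $r=R$. On a fixed horizon there are finitely many $r$. So the law of large numbers holds for all of them at once, with exponentially small failure probability.

A single Erev–Roth learner facing two distinct constant positive payoffs converges almost surely to the better action (Beggs 2005). Hence, for large $s_1$, the event that $R_t=G$ on all of $[s_0,s_1]$ would force $m(s_1)/N>(1+c)/2$. This contradicts $R_{s_1}=G$. The case of constant $B$ is symmetric, and the claim follows.

Up to $s_1$ we have $V\asymp N$, and (a) is trivial. After $s_1$ we have $|m-C|\lesssim W+\ell\sqrt N$. Write $R_t-S=\Delta m/W+O(\epsilon_t)$ and sum by parts, using (28). This gives
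$$|\Lambda_t|\lesssim1+t\epsilon_t+\sum_{s\le t}\epsilon_s\lesssim\log2t+\frac{t\ell\sqrt N}{\min_{s\le t}V(s)}.\tag{29}$$
Next, $\Delta\log V=(W'/V)\Delta\Lambda+O(\epsilon_t/t)$, where $W'/V=O(1/t)$ and $\Delta(W'/V)=O(t^{-2})$. A second summation by parts gives
$$|\log(V(t)/V(s_1))|\lesssim1+\ell^2N^{-1/4}.$$
So $V\ge v_0N$ for a constant $v_0$, and the level $N^{3/4}$ is not reached by week $\bar t$. Substitution in (29) completes (a).

**Part (b).** We have $|\Delta\zeta|\lesssim N/t$. By (5),
$$E_t\Delta\zeta=-\sum_i(1+o(1))\,w_if_i/Q_i+O(N/t^2).$$
If $\zeta>N^{2/5}$ and $t\ge N^{3/4}/2$, then (3) shows that this is at most $-N^{9/10}/(Kt)$.

Suppose that $\zeta(t)>2N^{2/5}$ for some $t\ge N^{3/4}$. Let $n\le t/2$ be maximal such that $\zeta>N^{2/5}$ on $[t-n,t]$. Azuma's bound gives
$$\zeta(t)\le\zeta(t-n)-\frac{nN^{9/10}}{Kt}+\frac{\ell\sqrt n\,N}t.$$
If $n=\lfloor t/2\rfloor$, the right side is negative, because $\zeta(t-n)\lesssim\ell\sqrt N$ by (a). Otherwise $\zeta(t-n)\le N^{2/5}+O(N/t)$. The last two terms total at most $O(\ell^2N^{11/10}/t)=o(N^{2/5})$. Both cases are contradictions. Negative values of $\zeta$ are treated symmetrically.

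**Part (c).** When $V\ge v_0N$, ignoring two given players changes $R_t$ with conditional probability $O(N^{-1/2})$. The modified reward is independent of their actions. So for bounded $\chi$ and $i\ne j$,
$$E_t[\xi_i\chi(R_t)],\quad E_t[\xi_i\xi_j\chi(R_t)],\quad E_t[(\xi_i^2-w_i)\chi(R_t)]\ =\ O(N^{-1/2}).\tag{30}$$
Sum (4) over weeks. Treat its first term by parts, using $\Delta(w_i/Q_i)=O(t^{-2})$ and (a), and the mean of its second term by (30). This proves (9). In the same way,
$$Q_i(t')-St'=Q_i(t)-St+O\big(\log^22t'+t'\ell/\sqrt N\big)+\text{a martingale with bounded increments}.\tag{31}$$

For $t\le N^{3/4}$, (10) follows from (9). For later weeks put $d_s=y_i(s)-y_j(s)$ and $D_s=(Q_i(s)-Q_j(s))/s$. By (2), (5) and (b),
$$|E_s\Delta d_s|\lesssim N^{-1/10}\frac{|d_s|+|D_s|}s+s^{-2},\qquad|E_s\Delta(sD_s)|\lesssim N^{-1/10}|d_s|.\tag{32}$$
The martingale part of $d$ varies by at most $\ell s^{-1/2}$ after week $s$. That of $sD_s$ varies by at most $\ell\sqrt s$ up to week $s$.

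We claim that $|D_s|\le|d_s|+K_1\ell s^{-1/2}$ for $N^{3/4}\le s\le\bar t$, with $K_1$ a large constant. It holds in the first of these weeks by (31). Suppose it holds before week $s$. Since $N^{-1/10}\log\bar t\to0$, (32) gives, for $N^{3/4}\le r\le s$,
$$\max_{[r,s]}|d|\le2\min_{[r,s]}|d|+K\ell r^{-1/2},\tag{33}$$
with $K$ independent of $K_1$. Then (32) gives $s|D_s|\le K\ell\sqrt s+o(s|d_s|)$, which completes the induction.

By (4), up to an error $O(1/t)$, the difference $e_i-e_j$ consists of two parts. One is the sum of the drifts $E_s\Delta d_s$. The other is the martingale
$$\sum_s\Big(\frac{w_i}{Q_i}-\frac{w_j}{Q_j}\Big)(R_s-E_sR_s).$$
By the claim and (33), its coefficients are $O((|d_t|+\ell t^{-1/2})/s)$. So (32) and Azuma's bound give
$$|e_i-e_j|\lesssim\ell\big(N^{-1/10}+t^{-1/2}\big)\big(|d_t|+\ell t^{-1/2}\big)+1/t\lesssim N^{-1/11}\big(|d_t|+t^{-1/2}\big).$$
For $t\le N^3$ this implies (10). ∎

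## B Second Appendix

We stop all sums when the bounds of Proposition 2(a) first fail, and draw conclusions on the event of Proposition 2. For $t\le N^3$, call an event *$t$-likely* if it fails with probability $O(t^{-D})$ for every $D$.

Call player $i$ *balanced* in week $t$ if $|Q_i(t)/t-S|\le t^{-1/8}$. By (31), it is $t$-likely that a given player is balanced. Given that she is, and given the past, it is $t$-likely that she is balanced in week $\lceil t^{1+\rho}\rceil$, for any fixed $\rho\in(0,1/100]$. Put $J=[v_0/5,1-v_0/5]$.

### B.1 A Gaussian Step

**Lemma 5.** *Fix $\rho\in(0,1/100]$. Let $t\le N^3$ be large, $t'=\lceil t^{1+\rho}\rceil$ and $Z_i=\sqrt t\,M_i(t,t')$. Condition on the start of week $t$. Let $x\in J$, and let $\mathcal G$ be a set of $n$ balanced players with $|y_i(t)-x|\le t^{-1/4}$. Let $\chi$ and $\chi_i$ be non-negative functions whose $k$th derivatives are uniformly $O(t^{k\rho/2})$ for $0\le k\le4$. There is $\sigma\asymp1$, depending only on $x$ and $t$, such that the following hold with $Z$ standard normal.*

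*(a) It is $t$-likely that either the process is stopped by week $t'$ or*
$$\Big|\sum_{i\in\mathcal G}\big[\chi_i(Z_i)-E\chi_i(\sigma Z)\big]\Big|\le t^\rho\sqrt n+nt^{-1/10}.$$

*(b) For distinct $i,j\in\mathcal G$,*
$$E_t[\chi(Z_i-Z_j);\text{ not stopped}]\le E\chi(\sqrt2\,\sigma Z)+O(t^{-1/10}).$$

**Proof** Define the clock
$$A_s=t\,x(1-x)\sum_{t\le r<s}\Big(\frac{(1-x)R_r+xS}{Sr}\Big)^2.$$
Since $R$ takes two values,
$$(R-S)^2=(G-S)(S-B)+(G+B-2S)(R-S).$$
Summing by parts with the bound on $\Lambda$ gives $A_{t'}=\sigma^2+O(t^{-1/8})$, where
$$\sigma^2=x(1-x)\Big[1+\frac{(1-x)^2(G-S)(S-B)}{S^2}\Big]\Big(1-\frac t{t'}\Big).$$
Take $\bar A=\sigma^2+Kt^{-1/8}$ large enough to bound the stopped clock. Put $F_i(z,a)=E\chi_i(z+\sqrt{\bar A-a}\,Z)$, so that $\partial_aF_i=-\frac12\partial_z^2F_i$.

Evaluate $F_i$ along $(\sqrt t\,M_i(t,s),A_s)$. Its initial and final values differ by $O(t^{\rho-1/8})$ from $E\chi_i(\sigma Z)$ and $\chi_i(Z_i)$. Write $\Delta Z_i$ for the increment of the first argument. Taylor's formula gives
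$$\Delta F_i=\partial_zF_i\,\Delta Z_i+\tfrac12\partial_z^2F_i\big((\Delta Z_i)^2-\Delta A\big)+O(t^{2\rho+3/2}s^{-3}).$$
The remainders sum to $O(t^{2\rho-1/2})$. We bound the other two terms in $L^p$, for any fixed $p\ge2$.

By (30),
$$|E_s[(\Delta Z_i)^2-\Delta A]|\lesssim ts^{-2}\big(|y_i(s)-x|+|Q_i(s)/s-S|+N^{-1/2}\big).$$
By (8), (9) and (31), the bracket is $O(t^{-1/8})$ in $L^p$. So the conditional means of the second term sum to $O(t^{\rho-1/8})$. Its martingale part is $O(t^{\rho-1/2})$ by Burkholder's inequality.

Now sum the first term over $i\in\mathcal G$. Before centring, the result has the form $R_s\Sigma_1+\Sigma_2$, where $\Sigma_1$ and $\Sigma_2$ are each sums of $n$ conditionally independent centred variables. Its conditional $L^p$ norm is thus $O(t^{\rho/2}\sqrt{nt}/s)$. By Burkholder's inequality, the sum over weeks is $O(t^{\rho/2}\sqrt n)$ in $L^p$.

The total error is $O(t^{\rho/2}\sqrt n+nt^{\rho-1/8})$ in $L^p$. Markov's inequality with large $p$ gives (a).

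For (b), apply the same expansion to $Z_i-Z_j$ with the clock $2A$, and take expectations. By (30), the extra term $E_s[\Delta Z_i\Delta Z_j]$ is $O(ts^{-2}N^{-1/2})$. ∎

### B.2 Proof of Proposition 3

Take $\rho=\varepsilon/100$ and a large integer $t_0$. Put $t_{n+1}=\lceil t_n^{1+\rho}\rceil$ and $h_n=t_n^{-1/2}$. Let $t_*$ be the first $t_n$ above $N^{2-20\rho}$. Let $J_0=J$, and obtain $J_{n+1}$ by removing a length $t_n^{-1/4}$ from each end of $J_n$. If $t_0$ is large, all the $J_n$ contain a fixed neighbourhood of $J'=[v_0/4,1-v_0/4]$.

For $N^{3/4}\le t\le\bar t$, both $y_{(C)}$ and $y_{(C+1)}$ lie in $[v_0/3,1-v_0/3]$. Indeed, $\sum_{k>C}y_{(k)}$ and $\sum_{k\le C}(1-y_{(k)})$ are each at least $(V-|m-C|)/2\ge v_0N/3$.

*Step 1: induction on scales.* We prove the following statement for all $t_n\le t_*$, with $K_n=K_0K^n=(\log t_n)^{O(1)}$.

> $(H_n)$ In week $t_n$, every interval of length $h_n$ in $J_n$ contains at least $Nh_n/K_n$ balanced players, and at most $K_nNh_n$ players.

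For $(H_0)$, consider a player who goes in the first $k$ weeks and then stays at home until week $t_0$. By the bound on $\Lambda$, she has $Q_i=St_0+O(\log t_0)$ and $y_i=k/t_0+O((\log t_0)/t_0)$. By the simultaneous law of large numbers in Section A.2, a positive fraction of the players follows each such pattern. So $(H_0)$ holds with probability $1-o(1)$, for some $K_0$ depending on $t_0$.

Assume $(H_n)$ with $t_n<t_*$. Write $t,t',h,h'$ for $t_n,t_{n+1},h_n,h_{n+1}$, so that $h'/h\asymp t^{-\rho/2}$. Note that $Nh\ge t^{5\rho}$ and $Nh/K_n\ge t^{4\rho}$. Cut $J_n$ into cells of length $h$, discarding any remainder. Put $\tilde y_i=y_i(t)+M_i(t,t')$.

Apply Lemma 5(a) to the $n_P$ balanced players of each cell $P$, with $x$ its midpoint $x_P$. Use smooth bump functions of width comparable to $h'/h$, placed on a grid. Only polynomially many in $t$ are needed. It is therefore $t$-likely that the following hold for all cells, and all intervals $I$ with $h'/2\le|I|\le2h'$ that lie within $3ht^\rho$ of $x_P$.

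1. If $I$ is within $3h$ of $x_P$, at least $n_Ph'/(Kh)$ of these players have $\tilde y_i\in I$.
2. The number of these players with $\tilde y_i\in I$ is at most
$$Kn_P\frac{h'}h\exp\Big(-\frac{\operatorname{dist}(I,x_P)^2}{Kh^2}\Big)+t^\rho\sqrt{n_P}+n_Pt^{-1/10}.$$

By Markov's inequality, two further statements are $t$-likely. In each cell, at most $n_P/t$ of the balanced players are unbalanced in week $t'$. In the whole population, at most $N/t$ players are unbalanced in week $t$ or have $|M_i(t,t')|>ht^\rho$.

Choose one player in each cell $P$, and let $e_P$ be her value of $e_i(t,t')$. By (10), each player of $P$ has
$$y_i(t')=\tilde y_i+e_P+O(ht^{-1/33}),$$
and this error is much smaller than $h'$. By (10) again, the points $x_P+e_P$ for consecutive cells are between $h/2$ and $2h$ apart. By (9), $|e_P|$ is much smaller than $t^{-1/4}$.

Now take an interval of length $h'$ in $J_{n+1}$. It lies within $2h$ of some point $x_P+e_P$, so item 1 gives the lower bound in $(H_{n+1})$. Apart from $N/t$ exceptions, its players come from the $O(t^\rho)$ cells with $x_P+e_P$ within $2ht^\rho$ of it. Summing item 2 over these cells gives $O(K_nNh')$ players. This proves $(H_{n+1})$.

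The total failure probability is $O(1/t_0)+o(1)$. We fix $t_0$ to make this small compared with $\pi$.

*Step 2: part (a).* Fix $t=t_n\le t_*$ and $h=h_n$. It is $t$-likely that all but $N/t$ players have $|M_i(t,\bar t)|\le ht^\rho$. By (10), any two of these players have differences $d$ in week $t$ and $\bar d$ in week $\bar t$ with
$$|\bar d-d|\le|d|/2+3ht^\rho.$$
By (9), each of them moves by at most $t^{-1/4}$.

For $n$ beyond a fixed index, $N/t$ is less than half of $Nh/K_n$. Then in week $\bar t$ every interval of length $20ht^\rho$ in $J'$ contains between $Nh/(2K_n)$ and $KK_nNht^\rho$ players. For the lower bound, note that each cell lands in a set of diameter at most $5ht^\rho$, and consecutive cells land at most that far apart. For the upper bound, the non-exceptional players in the interval came from a set of diameter $O(ht^\rho)$.

Given an interval $I\subset J'$ with $|I|\ge N^{-1+20\rho}$, tile it at the largest of these scales that fits. The number of players in $I$ is then between $N|I|^{1+4\rho}/K$ and $KN|I|^{1-4\rho}$. Applying this to intervals with an endpoint at $y_{(C)}$ gives (12) for $N^\varepsilon\le k\le N/K$. Monotonicity extends (12) to larger $k$, with a larger constant.

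*Step 3: part (b).* Put $h=t_*^{-1/2}$. We may assume that all players are balanced in week $t_*$, and that $|M_i(t,t')|\le\ell t^{-1/2}$ for all players and all $t\le t'\le\bar t$.

Call a player a *candidate* if in week $t_*$ she is within $\ell^2h$ of $[y_{(C+1)},y_{(C)}]$. By $(H_n)$ this interval has length at most $2h$, and there are at most $N^{11\rho}$ candidates. By (10), no other player can occupy rank $C$ or $C+1$ between $t_*$ and $\bar t$.

Apply Lemma 5(b) with $30\rho$ in place of $\rho$, and let $t'=\lceil t_*^{1+30\rho}\rceil\le N^{2+\varepsilon}$. Together with (10), it shows that two given candidates are within $\ell^2t'^{-1/2}$ of each other in week $t'$ with probability
$$O\big(\ell^2t_*^{-15\rho}+t_*^{-1/10}\big)\le N^{-25\rho}.$$
There are at most $N^{22\rho}$ pairs. So with probability $1-o(1)$, in week $t'$ we have $y_{(C)}-y_{(C+1)}\ge\ell^2t'^{-1/2}$. By (10), the same players then occupy the top $C$ places until week $\bar t$, with a margin of at least $t'^{-1/2}\ge2N^{-2}$.

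*Step 4: part (c).* Consider the last induction step, from $t$ to $t'=t_*$. Both weeks lie in $[N^{2-\varepsilon},N^2]$. Take the two cells adjacent to the cell that contains $y_{(C)}(t)$. The upper one consists of members of $\mathcal A_t$, and the lower one of non-members. By item 1, some player of each cell has $\tilde y_i$ within $h'$ of the midpoint of the other. By (10), these two players have changed order by week $t'$. Hence $\mathcal A_{t'}\ne\mathcal A_t$. ∎
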